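\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\cC{\mathcal C}
\def\Tr{\mathrm{Tr}\,}
\def\e{\varepsilon}
\def\CP{C([0,T],\mathbf P(\bR))}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{Necessary and sufficient conditions for uniform convergence of eigenvalue
distributions of matrix processes with i.i.d.\ continuous entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider real Wigner-type matrices, and Wishart-type matrices with proportional dimensions, built from independent copies of an arbitrary continuous process $X$ on $[0,T]$. We prove that the process of empirical spectral measures converges almost surely in $\CP$ if and only if it is tight, and if and only if the squares of $n$ copies of $X$, truncated at $\sqrt n$, obey a uniform law of large numbers. If $X$ is centered with finite variances and $2\le p\le\infty$, the semicircle law holds almost surely and uniformly in time in the Wasserstein distance $W_p$ if and only if $\bE\|X\|^q<\infty$ and $\bE\|X_1+\dots+X_n\|=o(n^{1/2+1/q})$. Here $q=4p/(p+2)$ and $\|\cdot\|$ is the supremum norm. The same criterion governs the singular values of rectangular matrices, and the case $p=\infty$ is a Bai--Yin theorem for processes. For the equations driven by fractional Brownian motion studied by Song, Yao and Yuan, each criterion reduces to one moment of the initial value.
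\end{abstract}

\tableofcontents

\section{Introduction}

The eigenvalues of matrices with Brownian or Ornstein--Uhlenbeck entries have been studied since Dyson \cite{Dyson}, and their high-dimensional limits were obtained by stochastic calculus in \cite{Chan,RS}. For fractional Brownian entries, convergence in law of the empirical spectral measure-valued process was proved in \cite{PPP16} for symmetric matrices and in \cite{PPP17} for Wishart matrices. More general Gaussian entries were treated in \cite{JPP}, and the Brownian sheet in \cite{SXY}; see also the survey \cite{survey}. Song, Yao and Yuan \cite{SYY} took as entries the solutions of
\begin{equation}\label{SDE}
dX(t)=\sigma(X(t))\circ dB^H_t+b(X(t))\,dt,
\end{equation}
where $B^H$ is a fractional Brownian motion with $H>1/2$, independent of $X(0)$. From a fourth moment bound on the H\"older norm of $X$ and a condition on the initial spectrum, they derived almost sure convergence for Wigner-type matrices and convergence in probability for Wishart-type matrices.

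These works give sufficient conditions. At a single time, necessary and sufficient conditions are available for the semicircle law (see \cite{Chin} and its references) and for the extreme eigenvalues \cite{BY88}. For the operator norm uniformly in a parameter, the closest result we know is that of Franguridi and Moon \cite{FM}, who bound it up to a constant factor when the entries have sub-Gaussian increments. In this paper we determine exactly which continuous processes give uniform convergence, both for the bulk and for the edge of the spectrum.

To be precise, fix $T>0$ and let $\cC=C([0,T],\bR)$ carry the supremum norm $\|\cdot\|$. Let $X$ be any random element of $\cC$, and let $X_k$, $X_{ij}$ denote independent copies of it. When they exist, put
\[
m_t=\bE X(t),\qquad a_t=\bE X(t)^2,\qquad d_t=(a_t-m_t^2)^{1/2}.
\]
As in \cite{SYY}, let $Y^N(t)$ be the symmetric $N\times N$ matrix with entries
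\begin{equation}\label{Wigner}
Y^N_{ij}(t)=N^{-1/2}X_{ij}(t)\quad(i<j),\qquad Y^N_{ii}(t)=\sqrt2\,N^{-1/2}X_{ii}(t),
\end{equation}
and let $L_N(t)$ be its empirical spectral measure. Write $\mu_t$ for the semicircle law of variance $d_t^2$, which is $\delta_0$ if $d_t=0$. The space $\mathbf P(\bR)$ of probability measures carries the weak topology. Our results involve two conditions on $X$.
\begin{itemize}
\item[(L)] $a_t<\infty$ for every $t$, and $\sup_t|a^{(n)}_t-a_t|\to0$ in probability, where
\[
a^{(n)}_t=\frac1n\sum_{k=1}^n\big(X_k(t)^2\wedge\sqrt n\big).
\]
\item[(M$_q$)] $X$ is centered, $\bE\|X\|^q<\infty$, and
\[
\Sigma_X(n):=\bE\|X_1+\dots+X_n\|=o(n^{1/2+1/q}).
\]
\end{itemize}
The last relation is a Marcinkiewicz--Zygmund law of large numbers in $\cC$; see \cite{deA}.

In Section \ref{sec:lln} we give explicit criteria for these conditions, show by examples that the criteria are sharp, and apply them to \eqref{SDE}.

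Section \ref{sec:wigner} contains the two main theorems. Theorem \ref{thm:weak} states that (L) is equivalent to almost sure convergence of $L_N$ in $\CP$, and also to tightness. To prove necessity, we choose the worst time as a symmetric function of the paths, so that the entries at that time are still exchangeable. Theorem \ref{thm:Wp} states that, for centered $X$ with finite variances and $2\le p\le\infty$, almost sure uniform convergence to $\mu_t$ in $W_p$ is equivalent to (M$_q$) with $q=4p/(p+2)$. In particular, the edge is governed by $\bE\|X\|^4<\infty$ and $\Sigma_X(n)=o(n^{3/4})$. The second requirement has no counterpart at a fixed time, and it can fail for bounded continuous processes.

In Section \ref{sec:wishart} we prove both characterizations for Wishart-type matrices. This gives in particular the almost sure convergence that was not obtained in \cite[Remark 5.1]{SYY}. We work throughout with real i.i.d.\ entries, and do not discuss the complex and locally dependent models of \cite{SYY}. The known results that we use are stated in Appendices \ref{app:A} and \ref{app:B}.

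\section{Laws of large numbers for the entry process}\label{sec:lln}

The letter $C$ denotes constants that do not depend on $n$ or $N$ and may change from line to line. We set $\e_K=\sup_t\bE(X(t)^2-K^2)_+$, and we write $\phi_K(x)=(-K)\vee(x\wedge K)$.

\subsection{Criteria for the two conditions}

\begin{lemma}\label{lem:ui}
Condition (L) implies that $d_t$ is finite and continuous. If $d_t$ is finite and continuous, then $\e_K\to0$ as $K\to\infty$, and $m_t,a_t$ are continuous. In this case (L) holds as soon as $\sup_t(a^{(n)}_t-a_t)_+\to0$ in probability along a sequence $n=n_N\sim\alpha N^2$ with $\alpha>0$.
\end{lemma}

\begin{proof}
If $Z$ is a continuous process and $\bE Z(t)^2$ is finite and continuous, then Dini's theorem, applied to $\bE(Z(t)^2\wedge K^2)$, shows that $\{Z(t)^2\}_t$ is uniformly integrable. Under (L), $a_t$ is a uniform limit of continuous functions. So this applies to $X$, and $m_t$, $d_t$ are continuous.

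Now let $d_t$ be finite and continuous, and take $Z=X_1-X_2$. If $\bP(\|X\|\le K_0)\ge1/2$, then
\[
\bE(|X(t)|-K_0-K)_+^2\le2\,\bE(|Z(t)|-K)_+^2 .
\]
Hence $\{X(t)^2\}_t$ is uniformly integrable, which gives the second assertion. For $n\ge K^4$ we have $a^{(n)}_t\ge n^{-1}\sum_k\phi_K(X_k(t))^2$. By (B1) the right side converges uniformly to a function that is at least $a_t-\e_K$. This is the lower half of (L). The upper half extends from $n_N$ to all $n$ because $na^{(n)}_t$ increases with $n$.
\end{proof}

\begin{proposition}\label{prop:crit}
\begin{itemize}
\item[(i)] If $\bE\|X\|^2<\infty$, then (L) holds.
\item[(ii)] Suppose that $|X(t)-X(s)|\le\xi|t-s|^\gamma$ for some $\gamma>0$, where $\sup_{x>0}x\,\bP(\log\xi>x)<\infty$. Then (L) holds if and only if $d_t$ is finite and continuous.
\item[(iii)] Let $2\le q\le4$, and let $X$ be centered with $\bE\|X\|^q<\infty$. Suppose that
\begin{equation}\label{logmod}
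|X(t)-X(s)|\le\xi\,\big[\log(e+|t-s|^{-1})\big]^{-\alpha},
\end{equation}
where $\bE\xi^2<\infty$ and $\alpha>1/2-1/q$. Then (M$_q$) holds.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The function $d_t$ is continuous by dominated convergence. Apply (B1) to $X^2$ and use Lemma \ref{lem:ui}.

(ii) Necessity is in Lemma \ref{lem:ui}. Let $d_t$ be finite and continuous, and put $f(x)=(x^2\wedge\sqrt n-K^2)_+$. Since $x^2\wedge\sqrt n\le\phi_K(x)^2+f(x)$, it suffices, by (B1) and Lemma \ref{lem:ui}, to find for each $\eta\in(0,1)$ a $K$ such that
\begin{equation}\label{goal}
\limsup_n\bP\Big(\sup_t\frac1n\sum_kf(X_k(t))>3\eta\Big)\le\eta .
\end{equation}
Choose $A$ with $n\bP(\log\xi>A\sqrt n)\le\eta^2\sqrt n$ for all $n$. With probability at least $1-\eta$, at most $\eta\sqrt n$ indices have $\log\xi_k>A\sqrt n$, and these contribute at most $\eta$ to the average. There is a grid of at most $e^{A'\sqrt n}$ times, with $A'=A'(A,\gamma,T)$, such that moving $t$ to the nearest grid point changes each of the other $X_k(t)$ by at most $1/n$. This changes $f(X_k(t))$ by at most $2n^{-3/4}$.

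Since $0\le f\le\sqrt n$, we have $\bE e^{\lambda f(X(t))/\sqrt n}\le1+e^\lambda\e_K/\sqrt n$ for $\lambda>0$. So at each grid point
\[
\bP\Big(\frac1n\sum_kf(X_k(t))>\eta\Big)\le\exp\big((e^\lambda\e_K-\lambda\eta)\sqrt n\big).
\]
Take $\lambda=(A'+2)/\eta$, and then $K$ with $e^\lambda\e_K\le1$. A union bound gives \eqref{goal}.

(iii) We may assume $\alpha<1/2$. Let $t_l$ be the point nearest to $t$ in a uniform grid of $2^{2^l}$ points, so that $|X(t)-X(t_l)|\le C\xi2^{-\alpha l}$. With $\ell=\lceil\log_2n\rceil$, write
\[
X(t)=X(t_0)+\sum_{l=1}^\ell\big(X(t_l)-X(t_{l-1})\big)+\big(X(t)-X(t_\ell)\big).
\]
There are at most $2^{2^{l+1}}$ pairs $(t_l,t_{l-1})$. Symmetrize, condition on the paths, and use the bound for the maximum of finitely many sub-Gaussian variables. This gives
\[
\Sigma_X(n)\le C\sqrt n+C\sqrt n\sum_{l=1}^\ell2^{l/2-\alpha l}+Cn2^{-\alpha\ell}\le Cn^{1-\alpha}.\qedhere
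\]
\end{proof}

\begin{remark}\label{rem:ex}
The following examples show that (i) is not a necessary condition, and that (ii) and (iii) are sharp. Let $T=1$. Divide $I_l=[2^{-l},2^{1-l}]$, $l\ge1$, into $r_l$ equal intervals, and let $\varphi_{l,j}$ be the tent function of height $1$ on the $j$-th of them. In (a) and (b), a level $l\ge1$ is drawn with probability $4^{-l}$, and $X=0$ with the remaining probability.

(a) Let $r_l=16^l$. At level $l$, let $X=4^l\varphi_{l,j}$ with $j$ uniform. Then $a_t\le4^{-l}$ on $I_l$, so $d_t$ is continuous, and the Lipschitz constant at level $l$ is at most $e^{Cl}$. By (ii), condition (L) holds, although $\bE\|X\|=\infty$.

(b) Let $1/2\ge\theta_l\downarrow0$ and $r_l=\lceil l\theta_l^{-2\cdot4^l}\rceil$. At level $l$, let $X=2^l\sum_j\eta_j\varphi_{l,j}$, with independent Bernoulli variables $\eta_j$ of mean $\theta_l$. Then $a_t\le\theta_l$ on $I_l$, so $d_t$ is continuous. Take $n=16^l$. With probability tending to one, between $4^l/2$ and $2\cdot4^l$ of the $n$ copies have level $l$, and for some $j$ they all have $\eta_j=1$. At the peak of that tent $a^{(n)}_t\ge1/2$, so (L) fails. A Lipschitz constant at level $l$ is given by $\log\xi=C4^l\log(1/\theta_l)$. Thus, by letting $\theta_l$ decrease slowly, $x\bP(\log\xi>x)$ can be made to grow as slowly as we please. If instead $\theta_l=2^{-l^2}$, then all moments of $X(t)$ are bounded in $t$.

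(c) Let $2<q\le4$, $\alpha=1/2-1/q$ and $r_l=4^{2^l}$. Let $X=\sum_l2^{-\alpha l}\sum_j\epsilon_{l,j}\varphi_{l,j}$, with independent uniform signs. For $s,t\in I_l$ we have $|X(t)-X(s)|\le2^{1-\alpha l}\min(1,2^lr_l|t-s|)$, and $X$ vanishes at the endpoints of $I_l$. So $X$ is bounded and satisfies \eqref{logmod} with constant $\xi$. For $n=2^l$, with probability tending to one, some $j$ has $\epsilon_{l,j}=1$ in all $n$ copies. Hence $\Sigma_X(n)\ge n^{1-\alpha}/2$ for large $l$, and (M$_q$) fails.
\end{remark}

\subsection{The solution to the SDE}

We consider \eqref{SDE} under one of two hypotheses, the first being that of \cite{SYY}.
\begin{itemize}
\item[H1.] $H\in(1/2,1)$, and $\sigma',b'$ are bounded and H\"older continuous of some order above $1/H-1$.
\item[H2.] $H\in(0,1)$, $\sigma$ is constant and $b$ is Lipschitz.
\end{itemize}

\begin{corollary}\label{cor:sde}
Under H1 or H2, the solution $X$ satisfies (L) if and only if $\bE X(0)^2<\infty$. In that case, for $2\le q\le4$, the process $X-m$ satisfies (M$_q$) if and only if $\bE|X(0)|^q<\infty$.
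\end{corollary}

\begin{proof}
Necessity is clear. There are $\gamma\in(0,H)$ and a function $\zeta$ of $B^H$ such that
\[
|X(t)-X(s)|\le\zeta\,(1+|X(0)|)\,|t-s|^\gamma .
\]
Indeed, let $[B^H]_\gamma$ be the H\"older seminorm on $[0,T]$. Under H2, Gronwall's lemma gives $\zeta=C(1+[B^H]_\gamma)$. Under H1, unless both coefficients are constant (a case of H2), \cite[Theorem 2.2]{SYY} gives $\zeta=\exp(C+C[B^H]_\gamma^{1/\gamma})$ with $\gamma>1/2$. By Fernique's theorem, $\zeta$ has all moments. It is independent of $X(0)$, so Proposition \ref{prop:crit}(i) and (iii) apply.
\end{proof}

\section{High-dimensional limit for Wigner-type matrices}\label{sec:wigner}

For a matrix $A$, let $s_1(A)\ge s_2(A)\ge\cdots$ be its singular values and $\|A\|_p$ their $\ell^p$ norm. Thus $\|A\|_2$ is the Frobenius norm and $\|A\|_\infty$ is the operator norm. For a matrix-valued path $F$, put $\tn F_p=\sup_t\|F(t)\|_p$.

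\subsection{Limit in the weak topology}

Let $\rho(\mu,\nu)$ be the supremum of $|\int f\,d\mu-\int f\,d\nu|$ over all $f$ whose Lipschitz constant and total variation are at most $1$. This metric is bounded by $1$ and induces the weak topology. By Lemma \ref{lem:matrix}, the empirical spectral measures of symmetric $D\times D$ matrices satisfy
\begin{equation}\label{rho}
\rho(L_A,L_B)\le\min\big\{D^{-1}\mathrm{rank}(A-B),\ D^{-1/2}\|A-B\|_2\big\}.
\end{equation}
Convergence in $\CP$ is uniform convergence for $\rho$. Equivalently, the integral of each bounded continuous function converges uniformly in $t$.

We use a setting that will also cover Wishart-type matrices. Consider either the complete graph on $N$ vertices, or the complete bipartite graph on $M+N$ vertices with $M/N\to c\in(0,\infty)$. Let $D$ and $n$ be its numbers of vertices and edges. Then $\kappa_N=2n/(ND)$ tends to some $\kappa>0$. For $x=(x_e)\in\bR^n$, let $A(x)$ be the symmetric matrix with entry $x_e/\sqrt N$ on each edge $e$ and zeros elsewhere. Let $A_N(t)=A((X_e(t))_e)$, with empirical spectral measure $\Lambda_N(t)$.

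If $a_t<\infty$, then $\Lambda_N(t)\to\chi_{d_t}$ almost surely, where $\chi_d$ is the dilation by $d$ of a compactly supported law with second moment $\kappa$. This is Lemma \ref{lem:fixed}, combined in the bipartite case with \eqref{lin} below.

The first lemma says that the bulk of the spectrum of a randomly permuted array accounts for the variance of all but its largest entries. A semicircle law for exchangeable entries was proved by Chatterjee \cite{Chatterjee}. Here we need an inequality that holds for every array.

\begin{lemma}\label{lem:perm}
Let $N$ be large, $x\in\bR^n$, $1\le k\le N$ and $\delta=k/N$. Obtain $y$ from $x$ by replacing with zero the $k$ coordinates of largest absolute value, positive ones first in case of ties. Put $\bar y=n^{-1}\sum y_e$ and $w=n^{-1}\sum y_e^2$. Let $x^\pi$ be a uniform random rearrangement of $x$, and let $s_i=s_i(A(x^\pi))$. Then, with probability at least $1-C\delta^{1/2}$,
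\begin{equation}\label{perm}
\kappa_N(w-\bar y^2)\le\frac1D\sum_{i>k}s_i^2+C\delta^{1/4}(w+s_k^2).
\end{equation}
The constant $C$ does not depend on $x$ or $k$.
\end{lemma}

\begin{proof}
Call an edge marked if it receives one of the $k$ removed coordinates. Let $h\sqrt N$ be the least absolute value of these coordinates. We first bound $h$.

The expected number of marked edges that touch another marked edge is at most $2Dk^2/(n-1)\le Ck\delta$. So with probability at least $1-C\delta$, at least $3k/4$ marked edges are isolated. Let $\Pi$ be the coordinate projection onto the endpoints of the isolated marked edges. Then $\Pi A(x^\pi)\Pi-\Pi A(y^\pi)\Pi$ is a direct sum of $2\times2$ blocks, and at least $3k/2$ of its singular values are at least $h$. Also $s_i(\Pi A(x^\pi)\Pi)\le s_k$ for $i\ge k$. By Lemma \ref{lem:matrix}(i),
\[
\frac k2(h-s_k)_+^2\le\|\Pi A(y^\pi)\Pi\|_2^2 .
\]
Given the marked edges, the right side has expectation at most $4k^2nw/((n-k)N)\le Ck\delta w$. Therefore, with probability at least $1-C\delta$,
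\begin{equation}\label{hbound}
h\le s_k+\sqrt w .
\end{equation}

Next put $z_e=y_e-\bar y$, $v=w-\bar y^2$ and $B=A(z^\pi)$. We have $\sum z_e=0$, $\sum z_e^2=nv$ and $|z_e|\le2h\sqrt N$. For distinct edges $e_1,\dots,e_4$,
\begin{gather*}
\bE(z^\pi_{e_1})^4\le4Nh^2v,\qquad \bE(z^\pi_{e_1}z^\pi_{e_2})^2\le2v^2,\\
\bE z^\pi_{e_1}z^\pi_{e_2}z^\pi_{e_3}z^\pi_{e_4}=\frac{3(nv)^2-6\sum z_e^4}{n(n-1)(n-2)(n-3)}\le\frac{Cv^2}{n^2}.
\end{gather*}
A closed walk of length four uses one edge four times, two edges twice each, or four distinct edges. There are at most $D^2$, $2D^3$ and $D^4$ such walks, respectively. Hence $\bE\,\Tr B^4\le CN(v+h^2)^2$, and with probability at least $1-\delta^{1/2}$,
\begin{equation}\label{fourth}
\Tr B^4\le C\delta^{-1/2}N(v+h^2)^2 .
\end{equation}

Finally, $B-A(x^\pi)$ is the sum of a matrix of rank at most $2k+2$ and a matrix of operator norm at most $|\bar y|/\sqrt N\le\sqrt{w/N}$. Thus $s_{i+2k+2}(B)\le s_i+\sqrt{w/N}$. Applying the Cauchy--Schwarz inequality to the first $3k+2$ singular values of $B$, we get
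\[
D\kappa_Nv=\Tr B^2\le\big((3k+2)\Tr B^4\big)^{1/2}+\sum_{i>k}\big(s_i+\sqrt{w/N}\big)^2 .
\]
Now \eqref{hbound}, \eqref{fourth} and $1/N\le\delta\le1$ give \eqref{perm}.
\end{proof}

\begin{proposition}\label{prop:graph}
\begin{itemize}
\item[(i)] Fix $t$. If $s_{\lceil\delta N\rceil}(A_N(t))$ is bounded in probability for every $\delta\in(0,1)$, then $a_t<\infty$.
\item[(ii)] If $d_t$ is finite and continuous and $\sup_t\rho(\Lambda_N(t),\chi_{d_t})\to0$ in probability, then (L) holds.
\item[(iii)] If (L) holds, then $\sup_t\rho(\Lambda_N(t),\chi_{d_t})\to0$ almost surely.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\tau\in[0,T]$ be a measurable symmetric function of the paths $(X_e)_e$, and let $x=(X_e(\tau))_e$. For an independent uniform permutation $\pi$, the pairs $(\tau,x)$ and $(\tau,x^\pi)$ have the same law. Moreover $w$ and $\bar y$ are symmetric functions of $x$. So \eqref{perm} holds for $s_i=s_i(A_N(\tau))$ with probability at least $1-C\delta^{1/2}$.

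Choose $K_0$ with $\bP(\|X\|>K_0)<1/4$. With probability tending to one, at most $n/4$ coordinates of $y$ exceed $K_0$ in absolute value. Then $|\bar y|\le K_0+\sqrt w/2$, so that
\begin{equation}\label{mean}
w-\bar y^2\ge w/2-2K_0^2 .
\end{equation}

(i) Take $\tau=t$ and $k=\lceil\delta N\rceil$ with a small fixed $\delta$. The sum in \eqref{perm} is at most $Ds_k^2$. So \eqref{perm} and \eqref{mean} give a constant $r$ such that $\bP(w\le r)\ge1/2$ for large $N$. On the other hand, for every $K$,
\[
w\ge\frac1n\sum_e\phi_K(X_e(t))^2-\frac{kK^2}n\longrightarrow\bE\phi_K(X(t))^2 .
\]
Hence $a_t\le r$.

(ii) Choose $r$ such that all $\chi_{d_t}$ are supported in $[1-r,r-1]$. In probability and uniformly in $t$,
\[
\Lambda_N(t)\big([-r,r]^c\big)\to0,\qquad \int\phi_r^2\,d\Lambda_N(t)\to\kappa d_t^2 .
\]
So there are integers $k=k_N=o(N)$ with $\bP(\sup_ts_k(A_N(t))\le r)\to1$. Form $a^{(n)}$ from the paths $X_e$, and let $\tau$ be the first time at which the continuous function $a^{(n)}_t-a_t$ attains its maximum. By \eqref{perm} and \eqref{mean}, $w$ is bounded in probability. Using \eqref{perm} again,
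\[
w-\bar y^2\le d_\tau^2+o_\bP(1).
\]
For every $K$, the number $\bar y$ is within $w/K+kK/n$ of $n^{-1}\sum_e\phi_K(X_e(\tau))$. By (B1), this average is within $\sup_ta_t/K+o_\bP(1)$ of $m_\tau$. Thus $\bar y=m_\tau+o_\bP(1)$, and $w\le a_\tau+o_\bP(1)$. Since $a^{(n)}_\tau\le w+k/\sqrt n$, we obtain $\sup_t(a^{(n)}_t-a_t)\le o_\bP(1)$. Lemma \ref{lem:ui} now gives (L).

(iii) Let $\Lambda^K_N$ and $d^K_t$ be defined from the process $\phi_K(X)$. By (L) and (B1),
\[
\Gamma_N:=\sup_t\frac1n\sum_e\big(X_e(t)^2\wedge\sqrt n-K^2\big)_+\le\e_K+o_\bP(1).
\]
Let $\sqrt n\ge2K^2$. At any time, at most $2\sqrt n\,\Gamma_N$ edges have $X_e(t)^2>\sqrt n$. Over the other edges, the sum of $(X_e(t)-\phi_K(X_e(t)))^2$ is at most $n\Gamma_N$. The two bounds in \eqref{rho} give
\[
\sup_t\rho(\Lambda_N(t),\Lambda^K_N(t))\le C(\Gamma_N+\Gamma_N^{1/2}).
\]
If $\omega_\eta$ denotes the modulus of continuity of a path, \eqref{rho} also gives
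\[
\sup_{|t-s|\le\eta}\rho(\Lambda^K_N(t),\Lambda^K_N(s))^2\le\frac{\kappa_N}n\sum_e\omega_\eta(\phi_K(X_e))^2\longrightarrow\kappa\,\bE\,\omega_\eta(\phi_K(X))^2
\]
in probability. The limit tends to zero with $\eta$, and $d^K_t$ is continuous. Convergence at the points of a finite grid therefore yields $\sup_t\rho(\Lambda^K_N(t),\chi_{d^K_t})\to0$ in probability. Since $|d^K_t-d_t|\le\e_K^{1/2}$, letting $K\to\infty$ shows that $\Psi_N=\sup_t\rho(\Lambda_N(t),\chi_{d_t})\to0$ in probability. Hence $\bE\Psi_N\to0$.

To conclude, we apply the concentration argument of \cite{GL} to whole paths. Group the edges by their larger endpoint. Changing the paths in one group perturbs every $A_N(t)$ by rank at most two, so it changes $\Psi_N$ by at most $2/D$. The bounded differences inequality gives $\bP(|\Psi_N-\bE\Psi_N|>\eta)\le2e^{-D\eta^2/2}$, which is summable in $N$.
\end{proof}

\begin{theorem}\label{thm:weak}
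For any continuous process $X$ on $[0,T]$, the following are equivalent.
\begin{itemize}
\item[(a)] $L_N$ converges almost surely in $\CP$.
\item[(b)] The laws of $L_N$, $N\ge1$, are tight on $\CP$.
\item[(c)] Condition (L) holds.
\end{itemize}
In this case the limit is $\{\mu_t,t\in[0,T]\}$.
\end{theorem}

\begin{proof}
Use the complete graph, so that $\chi_{d_t}=\mu_t$. For each $K$, the diagonal matrix $Y^N(t)-A_N(t)$ is the sum of a diagonal matrix of rank at most $\#\{i\le N:\|X_{ii}\|>K\}$ and one of operator norm at most $K\sqrt{2/N}$. Hence $\sup_t\rho(L_N(t),\Lambda_N(t))\to0$ almost surely. So (c) implies (a) by Proposition \ref{prop:graph}(iii). As $\CP$ is Polish, (a) implies (b).

Assume (b). For fixed $t$ and $\delta$, the variables $s_{\lceil\delta N\rceil}(Y^N(t))$ are bounded in probability. By the decomposition above, the same is true for $A_N(t)$. Proposition \ref{prop:graph}(i) gives $a_t<\infty$, so $L_N(t)\to\mu_t$ almost surely for each $t$. Any subsequential limit in law of $L_N$ is thus a continuous process that equals $\mu_t$ almost surely at each fixed $t$. It follows that $\mu_t$, and hence $d_t$, is continuous, and that $L_N\to\mu$ in probability. Proposition \ref{prop:graph}(ii) gives (c).
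\end{proof}

\begin{remark}\label{rem:weak}
By Corollary \ref{cor:sde}, for \eqref{SDE} under H1 or H2, $L_N$ converges almost surely if and only if $\bE X(0)^2<\infty$. Theorem 3.2 of \cite{SYY} requires $\bE X(0)^4<\infty$ for unbounded coefficients. It also requires a deterministic bound on $\sup_N\int\varphi\,dL_N(0)$ for some $\varphi$ tending to infinity. Neither assumption is needed. For general $X$, Remark \ref{rem:ex}(b) shows that Lipschitz paths and bounded marginal moments of all orders do not suffice.
\end{remark}

\subsection{Uniform bounds for Schatten norms}

From now on $2\le p\le\infty$ and $q=4p/(p+2)\in[2,4]$, with $q=4$ for $p=\infty$. Equivalently,
\[
\frac2q=\frac12+\frac1p .
\]
Let $Z$ be a centered random element of $\cC$ such that $\xi=\|Z\|$ has a finite $q$-th moment. Let $Z^N=(Z_{ij})_{i,j\le N}$ be a non-symmetric matrix of independent copies of $Z$, and put $\xi_{ij}=\|Z_{ij}\|$.

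For $p=\infty$, the next inequality extends the i.i.d.\ case of Lata\l a's bound \cite{Latala} to path-valued entries. The splitting into light and heavy terms in its proof goes back to Kahn and Szemer\'edi \cite{FKS}. We control the heavy terms by symmetrization and contraction, as is usual for empirical processes \cite{LT}.

\begin{proposition}\label{prop:schatten}
There is a constant $C_p$, depending only on $p$, such that
\[
\bE\tn{Z^N}_p\le C_p\big(N^{2/q}(\bE\xi^q)^{1/q}+\beta_N\big),\qquad \beta_N=\sum_{l\ge0:\,2^l\le N^2}2^{-l/2}\,\Sigma_Z(2^l).
\]
\end{proposition}

\begin{proof}
The case $p=2$ is immediate, so let $p>2$. By scaling and (B2), we may assume that $\bE\xi^q=1$ and that $Z$ is symmetric.

Let $\|Q\|_2=1$. The $j$-th largest entry of $Q$ in absolute value is at most $j^{-1/2}$. Group the entries with $2^l\le j<2^{l+1}$ and apply (B2) to each group, absorbing the signs by symmetry. This gives
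\begin{equation}\label{beta}
\bE\Big\|\sum_{i,j}Q_{ij}Z_{ij}\Big\|\le\beta_N .
\end{equation}

For $1\le k\le N$, let $\|A\|_{(k)}=(\sum_{i\le k}s_i(A)^2)^{1/2}$. This is the maximum of $\langle Q,A\rangle=\sum Q_{ij}A_{ij}$ over the set of $Q$ of rank at most $k$ with $\|Q\|_2=1$. By Lemma \ref{lem:norms}(iii), that set has a $1/4$-net $\mathcal N$ with $\log|\mathcal N|\le CNk$. A difference of two such matrices has rank at most $2k$, and $\|A\|_{(2k)}\le\sqrt2\|A\|_{(k)}$. Hence $\|A\|_{(k)}\le2\max_{Q\in\mathcal N}\langle Q,A\rangle$.

Put $\theta=(Nk)^{-1/2}$ and $\psi(x)=(|x|-\theta)_+$. For $Q\in\mathcal N$, define the light terms
\[
V^Q_{ij}=Q_{ij}Z_{ij}\min\Big(1,\frac\theta{|Q_{ij}|\xi_{ij}}\Big).
\]
Then $\|Q_{ij}Z_{ij}-V^Q_{ij}\|=\psi(Q_{ij}\xi_{ij})$. We have $\|V^Q_{ij}\|\le\theta$ and $\sum\bE\|V^Q_{ij}\|^2\le1$. By (B2) and \eqref{beta}, $\bE\|\sum V^Q_{ij}\|\le\beta_N$. So (B3) and Jensen's inequality give
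\[
\bE\max_{Q\in\mathcal N}\Big\|\sum_{i,j}V^Q_{ij}\Big\|\le\beta_N+2\theta\big(\log|\mathcal N|+\theta^{-2}\big)\le\beta_N+C\sqrt{Nk}.
\]
The bound on the heavy terms does not involve time. Let $\Xi=(\epsilon_{ij}\xi_{ij})$, with independent uniform signs. Since $\psi(x)\le x^2/\theta$, (B4) gives
\[
\bE\max_{Q\in\mathcal N}\sum_{i,j}\psi(Q_{ij}\xi_{ij})\le\theta^{-1}+4\,\bE\|\Xi\|_{(k)} .
\]
Together, these estimates show that
\begin{equation}\label{kyfan}
\bE\sup_t\|Z^N(t)\|_{(k)}\le C\big(\beta_N+\sqrt{Nk}+\bE\|\Xi\|_{(k)}\big).
\end{equation}
For $p=\infty$, take $k=1$ and use Lemma \ref{lem:norms}(i).

Let $2<p<\infty$, $m=2p$ and $h=(N^2/k)^{1/q}$. Write $\Xi=\Xi'+\Xi''$, where $\Xi'$ keeps the entries with $\xi_{ij}\le h$. Then $\bE\|\Xi''\|_2\le Nh^{1-q/2}=h\sqrt k$. By Lemma \ref{lem:norms}(ii),
\[
\bE\|\Xi'\|_m^m\le C\big(N^{1+m/2}+N^2h^{m-q}\big)=C\big(N^{1+m/2}+kh^m\big).
\]
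As $\|A\|_{(k)}\le k^{1/2-1/m}\|A\|_m$, inequality \eqref{kyfan} becomes
\[
k^{-1/2}\,\bE\sup_t\|Z^N(t)\|_{(k)}\le C\Big(\beta_Nk^{-1/2}+\sqrt N\,(N/k)^{1/(2p)}+(N^2/k)^{1/q}\Big).
\]
Finally, $\|A\|_p\le\sum_kk^{1/p}s_k(A)\le\sum_kk^{1/p-1/2}\|A\|_{(k)}$, where $k$ runs over the powers of two in $[1,N]$. Since $p>2$ and $p>q$, the three resulting geometric sums are at most $C_p\beta_N$, $C_pN^{1/2+1/p}$ and $C_pN^{2/q}$.
\end{proof}

\begin{lemma}\label{lem:as}
Suppose that $Z$ satisfies (M$_q$). Fix $\mathcal I\subset\mathbb N^2$, and let $F_N=(Z_{ij}1_{(i,j)\in\mathcal I})_{i,j\le N}$. Then almost surely
\[
\limsup_NN^{-2/q}\tn{F_N}_p\le C_p(\bE\xi^q)^{1/q}.
\]
\end{lemma}

\begin{proof}
Since $\tn{F_N}_p$ increases with $N$, we may let $N$ run through the powers of two. Condition (M$_q$) gives $\beta_N=o(N^{2/q})$, and (B2) gives $\bE\tn{F_N}_p\le\bE\tn{Z^N}_p$.

Write $F_N=F'+F''$, where $F'$ keeps the entries with $\xi_{ij}\le N^{2/q}$. We have $\sum_NN^2\bP(\xi>N^{2/q})<\infty$, so almost surely $F''=0$ for large $N$. Also
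\[
\tn{\bE F'}_p\le\bE\tn{F''}_p\le N^2\,\bE\,\xi1_{\xi>N^{2/q}}=o(N^{2/q}).
\]
By Proposition \ref{prop:schatten}, $S=F'-\bE F'$ satisfies $\bE\tn S_p\le N^{2/q}(C_p(\bE\xi^q)^{1/q}+o(1))$.

We apply (B6) to $S$ in the space of continuous matrix-valued paths with norm $\tn\cdot_p$. The entries of $S(t)$ are orthogonal in $L^2$. So, by duality and Bessel's inequality, the weak variance is
\[
\Lambda=\sup_{\bE g^2\le1}\tn{\bE[gS]}_p^2\le\sup_{\bE g^2\le1}\sup_t\|\bE[gS(t)]\|_2^2\le\bE\xi^2 .
\]
Hence, for $\eta>0$,
\[
\bP\big(\tn S_p\ge2\bE\tn S_p+\eta N^{2/q}\big)\le\exp\Big(-\frac{\eta^2N^{4/q}}{3\bE\xi^2}\Big)+C\eta^{-5}N^{2-10/q}\,\bE\,\xi^51_{\xi\le N^{2/q}} .
\]
Since $q<5$ and $\bE\xi^q<\infty$, the right side is summable over the powers of two. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Limit in Wasserstein distance and extreme eigenvalues}

Recall that $W_p(\mu,\nu)$ is the $L^p(0,1)$ distance between the quantile functions of $\mu$ and $\nu$. Convergence in $W_\infty$ therefore locates every eigenvalue. For the necessity of (M$_4$) we need an approximate eigenvector that is spread over a fixed proportion of the coordinates.

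\begin{lemma}\label{lem:vector}
Let $G_m$ be random symmetric $m\times m$ matrices, $m\to\infty$, each taking finitely many values and invariant in law under permutations of the indices. Suppose that $f(G_m)_{11}\to\int f\,d\nu$ in probability for all bounded continuous $f$. Let $\lambda\in\mathrm{supp}\,\nu$ and $\eta>0$. With probability tending to one there is a unit vector $v=v(G_m)$ such that $\langle v,G_mv\rangle\ge\lambda-\eta$, and $v_j\ge1/(20\sqrt m)$ for at least $m/4$ indices $j$.
\end{lemma}

\begin{proof}
Choose a continuous $f$ supported in $[\lambda-\eta,\lambda+\eta]$ with $\int f^2d\nu=1$, and put $F=f(G_m)$. With probability tending to one, $m^{-1}\sum_j|(F^2)_{jj}-1|\le1/100$. Fix such a matrix. Then $\Tr F^2\le2m$, and $(F^2)_{jj}\ge1/2$ for all but $m/50$ indices.

Let $g$ be a standard Gaussian vector. The expected number of $j$ with $|(Fg)_j|<1/10$ is at most $(1/50+1/(5\sqrt\pi))m<m/6$. So this number exceeds $m/2$ with probability less than $1/3$. Also $|Fg|^2>4m$ with probability at most $1/2$. Take a $g$ for which neither event occurs, and let $v=\pm Fg/|Fg|$ with a suitable sign.
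\end{proof}

\begin{theorem}\label{thm:Wp}
Let $X$ be a continuous process with $m_t=0$ and $d_t<\infty$ for all $t$. Let $2\le p\le\infty$ and $q=4p/(p+2)$. Then
\begin{equation}\label{Wp}
\sup_{t\in[0,T]}W_p(L_N(t),\mu_t)\to0\quad\text{almost surely}
\end{equation}
if and only if (M$_q$) holds. Moreover, (M$_4$) is equivalent to
\begin{equation}\label{BY}
\sup_{t\in[0,T]}\big|\,\|Y^N(t)\|_\infty-2d_t\big|\to0\quad\text{almost surely}.
\end{equation}
\end{theorem}

\begin{proof}
Note that \eqref{Wp} with $p=\infty$ implies \eqref{BY}.

We shall use the following approximation. Given a finite Borel partition of $\cC$, let $\widehat X$ be the conditional expectation of $X$ given the cell that contains it. Simple functions are dense in $L^q(\Omega;\cC)$. So if $\bE\|X\|^q<\infty$, we can make $\bE\|X-\widehat X\|^q$ arbitrarily small. The process $\widehat X$ is a finite sum $\sum_l\zeta_lg_l$, with bounded centered real variables $\zeta_l$ and deterministic $g_l\in\cC$. Accordingly, the matrix \eqref{Wigner} built from the $\widehat X_{ij}$ is
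\begin{equation}\label{finite}
\widehat Y^N(t)=\sum_lg_l(t)Y^N_l ,
\end{equation}
where the $Y^N_l$ are Wigner matrices with bounded centered entries. Their operator norms are bounded in $N$, almost surely and in expectation, by Lemmas \ref{lem:fixed} and \ref{lem:norms}(i) and (B2).

\emph{Step 1: sufficiency.} Assume (M$_q$). At a fixed time, the empirical spectral measure $\widehat L_N(t)$ of $\widehat Y^N(t)$ converges almost surely to a semicircle law $\widehat\mu_t$, and the extreme eigenvalues converge to its edges. The quantile function of $\widehat\mu_t$ is continuous on $[0,1]$, so $W_\infty(\widehat L_N(t),\widehat\mu_t)\to0$. By \eqref{finite}, the paths $\widehat Y^N$ are almost surely equicontinuous in operator norm. The convergence is therefore uniform in $t$.

By Jensen's inequality $\Sigma_{\widehat X}\le\Sigma_X$, so $Z=X-\widehat X$ satisfies (M$_q$). Apply Lemma \ref{lem:as} to the strict upper triangle and to the diagonal. With Lemma \ref{lem:matrix}(i), this gives almost surely
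\[
\limsup_N\sup_tW_p(L_N(t),\widehat L_N(t))\le\limsup_NN^{-1/p}\tn{Y^N-\widehat Y^N}_p\le C_p(\bE\|Z\|^q)^{1/q}.
\]
Also $W_\infty(\mu_t,\widehat\mu_t)\le2(\bE\|Z\|^2)^{1/2}$. Refining the partition proves \eqref{Wp}.

\emph{Step 2: necessity of the moment, and the case $p<\infty$.} Assume \eqref{Wp} if $p<\infty$, and \eqref{BY} if $p=\infty$. Each $\tn{Y^N}_\infty$ is finite, so in both cases $\sup_td_t<\infty$. For $p<\infty$,
\[
\|Y^N(t)\|_\infty\le2d_t+N^{1/p}W_p(L_N(t),\mu_t),
\]
so $\tn{Y^N}_\infty=o(N^{1/p})$ almost surely. Thus for every $p$ there is a constant $C$ such that, almost surely, only finitely many of the independent events $\{\max_{i<N}\|X_{iN}\|>CN^{2/q}\}$ occur. The second Borel--Cantelli lemma gives $\sum_{N\ge1}N\,\bP(\|X\|>CN^{2/q})<\infty$. This means that $\bE\|X\|^q<\infty$.

Let $p<\infty$, and consider an off-diagonal square block with $n=\lfloor N/2\rfloor^2$ entries. Testing against constant vectors shows that the sum of its paths $X_{ij}$ has norm at most
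\[
N^{3/2}\tn{Y^N}_\infty=o(N^{1+2/q})=o(n^{1/2+1/q})
\]
almost surely. By (B3), this norm has variance $O(n)$. So $\Sigma_X(n)=o(n^{1/2+1/q})$ along these $n$, and hence for all $n$, because $\Sigma_X$ is nondecreasing.

\emph{Step 3: necessity for $p=\infty$.} Assume \eqref{BY}. By Step 2, $\bE\|X\|^4<\infty$. Hence $d_t$ is continuous and $\bE\max_{i\le j\le N}\|X_{ij}\|^2\le CN$. By (B5), $\tn{Y^N}_\infty$ is bounded in $L^2$. Consequently
\begin{equation}\label{Phi}
\bE\Phi_N\to0,\qquad\text{where }\Phi_N=\sup_t\big(\|Y^N(t)\|_\infty-2d_t\big).
\end{equation}

Suppose that $\limsup_nn^{-3/4}\Sigma_X(n)>2\e$ for some $\e>0$. For a closed interval $\Delta$, define $\Sigma^\Delta$ like $\Sigma_X$, with the supremum taken over $\Delta$. If finitely many intervals $\Delta_l$ cover $[0,T]$, the variance bound in (B3) gives $\Sigma_X(n)\le\max_l\Sigma^{\Delta_l}(n)+O(\sqrt n)$. By compactness, there is a time $t_0$ such that every closed interval $\Delta$ that is a neighborhood of $t_0$ in $[0,T]$ satisfies
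\begin{equation}\label{local}
\Sigma^\Delta(n)\ge\e n^{3/4}\quad\text{for infinitely many }n .
\end{equation}

We now set aside a proportion $\delta$ of the rows. This lowers the edge by $O(\delta)$, while choosing the time according to those rows raises it by order $\delta^{3/4}$. Put $d=d_{t_0}$ and fix $\delta\in(0,1/4)$. In the rest of the proof, $C$ does not depend on $\delta$. Choose $\widehat X$ with $\bE\|X-\widehat X\|^2\le\delta^2$. Let $I$ consist of the last $\lceil\delta N\rceil$ indices and $J$ of the others. Let $G(t)$ be the $J\times J$ block of $\widehat Y^N(t)$, and $B(t)$ the $I\times J$ block of $Y^N(t)$. By \eqref{finite}, we can choose $\Delta$ so that, for all $N$,
\[
\sup_{t\in\Delta}|d_t-d|\le\delta,\qquad \bE\sup_{t\in\Delta}\|G(t)-G(t_0)\|_\infty\le\delta .
\]
Condition on the paths in the block $I\times J$ and on the cells of the paths in the block $J\times J$. Since $\Phi_N$ is a convex function of the paths, Jensen's inequality gives
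\[
\bE\Phi_N\ge\bE\sup_{t\in\Delta}\|\widetilde Y(t)\|_\infty-2d-2\delta,\qquad
\widetilde Y(t)=\begin{pmatrix}G(t)&B(t)^\intercal\\ B(t)&0\end{pmatrix}.
\]

The limiting spectral law of $G(t_0)$ has right endpoint at least $2(d-\delta)\sqrt{1-\delta}$. Apply Lemmas \ref{lem:fixed} and \ref{lem:vector}. On an event $\Omega_N$ with $\bP(\Omega_N)\to1$, there is a unit vector $v\in\bR^J$ with $\langle v,G(t_0)v\rangle\ge2d-C\delta$, and with $v_j\ge1/(20\sqrt N)$ for at least $N/8$ indices. Both $\Omega_N$ and $v$ are functions of $G(t_0)$, so they are independent of $B$. Let $u=|I|^{-1/2}(1,\dots,1)\in\bR^I$. Testing $\widetilde Y(t)$ on the unit vectors $(\sqrt{1-\delta}\,v,\pm\sqrt\delta\,u)$, we find that on $\Omega_N$
\[
\|\widetilde Y(t)\|_\infty\ge2d-C\delta-\|G(t)-G(t_0)\|_\infty+\sqrt\delta\,|\langle u,B(t)v\rangle| .
\]
Off $\Omega_N$ we bound the norm below by zero. It follows that
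\begin{equation}\label{gain}
\bE\Phi_N\ge-C\delta-o(1)+\sqrt\delta\;\bE\Big[1_{\Omega_N}\sup_{t\in\Delta}|\langle u,B(t)v\rangle|\Big].
\end{equation}

Given $G(t_0)$, the path $\langle u,Bv\rangle=(N|I|)^{-1/2}\sum_{i\in I,j\in J}v_jX_{ji}$ is a weighted sum of independent copies of $X$. By (B2), on $\Omega_N$ the conditional expectation of the supremum in \eqref{gain} is at least
\[
\frac{\Sigma^\Delta\big(|I|\lceil N/8\rceil\big)}{20N\sqrt{|I|}} .
\]
Take $n$ as in \eqref{local} and $N=\lceil\sqrt{8n/\delta}\,\rceil$. Then $|I|\lceil N/8\rceil\ge n$, and the last expression is at least $\e\delta^{1/4}/100$ for large $n$. Now \eqref{Phi} and \eqref{gain} give $\e\delta^{3/4}\le C\delta$, which is false for small $\delta$. Therefore $\Sigma_X(n)=o(n^{3/4})$.
\end{proof}

\begin{remark}\label{rem:Wp}
For \eqref{SDE} under H1 or H2, with $\bE X(0)^2<\infty$ and centered entries $X-m$, Corollary \ref{cor:sde} shows that \eqref{Wp} holds if and only if $\bE|X(0)|^{4p/(p+2)}<\infty$. Thus the fourth moment of the initial value is exactly what the extreme eigenvalues require.
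\end{remark}

\begin{remark}
When $X$ is constant in time, the equivalence of \eqref{BY} and (M$_4$) is the theorem of Bai and Yin \cite{BY88}. A centered continuous Gaussian process has $\Sigma_X(n)=\sqrt n\,\bE\|X\|$, so it always satisfies \eqref{BY}. For bounded centered processes with the modulus \eqref{logmod} and constant $\xi$, Proposition \ref{prop:crit}(iii) gives \eqref{BY} when $\alpha>1/4$. By Remark \ref{rem:ex}(c), it can fail when $\alpha=1/4$.
\end{remark}

\section{High-dimensional limit for Wishart-type matrices}\label{sec:wishart}

Let $M=M(N)$ satisfy $M/N\to c\in(0,\infty)$. Define
\[
R^N(t)=N^{-1/2}(X_{ij}(t))_{i\le M,\,j\le N},\qquad U^N(t)=R^N(t)R^N(t)^\intercal .
\]
Let $L^U_N(t)$ be the empirical spectral measure of $U^N(t)$. Let $\nu_t$ be the Marchenko--Pastur law with ratio $c$ and mean $d_t^2$.

\begin{theorem}\label{thm:wishart}
For any continuous process $X$ on $[0,T]$, the following are equivalent: $L^U_N$ converges almost surely in $\CP$; the laws of $L^U_N$ are tight; condition (L) holds. In this case the limit is $\{\nu_t,t\in[0,T]\}$.
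\end{theorem}

\begin{proof}
Use the bipartite graph. Then $A_N(t)$ has off-diagonal blocks $R^N(t)$ and $R^N(t)^\intercal$. Its nonzero singular values are those of $R^N(t)$, each repeated twice. For bounded continuous $g$,
\begin{equation}\label{lin}
\int g\,d\Lambda_N(t)=\frac MD\int\big(g(\sqrt x)+g(-\sqrt x)\big)L^U_N(t)(dx)+\frac{N-M}D\,g(0).
\end{equation}
So, when $d_t$ is continuous, $L^U_N$ converges uniformly to $\nu$ if and only if $\Lambda_N$ converges uniformly to $(\chi_{d_t})_t$. This holds both almost surely and in probability. Hence (L) implies almost sure convergence by Proposition \ref{prop:graph}(iii), and almost sure convergence implies tightness.

Conversely, tightness and Proposition \ref{prop:graph}(i) give $a_t<\infty$ for all $t$. As in the proof of Theorem \ref{thm:weak}, the limits at fixed times then show that $d_t$ is continuous and that $L^U_N\to\nu$ in probability. Proposition \ref{prop:graph}(ii) gives (L).
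\end{proof}

\begin{remark}
Subtracting $m_t$ from all entries changes $R^N(t)$ by rank at most one, so it does not affect the limit. For \eqref{SDE}, the convergence in probability in \cite[Theorem 5.1]{SYY} is therefore almost sure, and it holds under the sole moment assumption $\bE X(0)^2<\infty$.
\end{remark}

For the Wasserstein distances we assume $M\le N$; transposition covers $M\ge N$. Let $S_N(t)$ be the empirical measure of the $M$ singular values of $R^N(t)$, and let $\widetilde\nu_t$ be the image of $\nu_t$ under $x\mapsto\sqrt x$.

\begin{theorem}\label{thm:wishartWp}
Let $M\le N$, and let $X$, $p$ and $q$ be as in Theorem \ref{thm:Wp}. Then $\sup_tW_p(S_N(t),\widetilde\nu_t)\to0$ almost surely if and only if (M$_q$) holds. Moreover, (M$_4$) holds if and only if
\[
\sup_{t\in[0,T]}\big|\,\|R^N(t)\|_\infty-(1+\sqrt c)d_t\big|\to0\quad\text{almost surely}.
\]
\end{theorem}

\begin{proof}
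We follow the three steps of the proof of Theorem \ref{thm:Wp}, with $(1+\sqrt c)d_t$ in place of $2d_t$.

In Step 1, the limiting law of the singular values has an interval as its support. For $\widehat X$, the extreme singular values converge to its endpoints by Lemma \ref{lem:fixed}. By Lemma \ref{lem:matrix}(i), the error from replacing $X$ with $\widehat X$ is at most $M^{-1/p}N^{-1/2}\tn{Z^N}_p$, which Lemma \ref{lem:as} controls.

In Step 2, use the independent events $\{\max_{i\le M}\|X_{iN}\|>CN^{2/q}\}$ and an $M\times M$ block.

In Step 3, let $I$ index the last $\lceil\delta N\rceil$ columns, and let $B(t)$ be that part of $R^N(t)$. Let $\widehat R(t)$ consist of the other columns, with $\widehat X_{ij}$ in place of $X_{ij}$. Jensen's inequality replaces $R^N$ by $(\widehat R,B)$. The limiting law of $\widehat R(t_0)\widehat R(t_0)^\intercal$ has right endpoint at least $(d-\delta)_+^2(\sqrt{1-\delta}+\sqrt c)^2$. Lemma \ref{lem:vector} with $\eta=\delta^2$ gives, with probability tending to one, a unit vector $v\in\bR^M$ such that $|\widehat R(t_0)^\intercal v|\ge(1+\sqrt c)d-C\delta$, and $v_i\ge1/(20\sqrt N)$ for at least $M/4$ indices. With $u$ as before,
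\[
\|(\widehat R(t),B(t))\|_\infty\ge\sqrt{1-\delta}\,|\widehat R(t)^\intercal v|+\sqrt\delta\,|\langle v,B(t)u\rangle| .
\]
This yields \eqref{gain} with $\langle v,B(t)u\rangle$ in the last term. The conditional expectation of its supremum is at least $\Sigma^\Delta(|I|\lceil M/4\rceil)/(20N\sqrt{|I|})$. For $N=\lceil\sqrt{8n/(c\delta)}\,\rceil$ and large $n$ as in \eqref{local}, this is at least $c'\e\delta^{1/4}$, where $c'>0$ depends only on $c$. We reach the same contradiction.
\end{proof}

\appendix

\section{Preliminaries on (random) matrices}\label{app:A}

The following perturbation inequalities are in \cite{Bhatia} and \cite[Appendix A]{BS}.

\begin{lemma}\label{lem:matrix}
(i) For $1\le p\le\infty$, the $\ell^p$ distance between the ordered singular values of two matrices $A,B$ of the same size is at most $\|A-B\|_p$. The same holds for the ordered eigenvalues of symmetric matrices.

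(ii) $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$.

(iii) The spectral distribution functions of symmetric $D\times D$ matrices $A,B$ differ by at most $\mathrm{rank}(A-B)/D$.
\end{lemma}

The next lemma concerns the matrices $Y^N$ and $U^N$ at a single time. See \cite{BS} for (i), \cite{BY88,BY93} for (ii), and \cite{BP,BMP} for (iii).

\begin{lemma}\label{lem:fixed}
(i) If the entries have finite variance, the empirical spectral measures converge almost surely to the semicircle and Marchenko--Pastur laws, respectively. The diagonal of $Y^N$ may be replaced by zero.

(ii) If the entries are bounded and centered, and $M\le N$ in the case of $U^N$, the smallest and largest eigenvalues converge almost surely to the endpoints of the support of the limit.

(iii) If the entries are bounded and centered and $f$ is bounded and continuous, then $f(Y^N)_{11}$ and $f(U^N)_{11}$ converge in probability to the integrals of $f$ against the respective limits.
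\end{lemma}

Below, (i) is from \cite{Latala}. Part (ii) is the noncommutative Khintchine inequality \cite{LP}, followed by Rosenthal's inequality for the squared norms of the rows and columns. Part (iii) is \cite[Lemma 3.1]{CP}.

\begin{lemma}\label{lem:norms}
Let $\Xi$ be an $N\times N$ matrix of independent copies of a symmetric real variable $\zeta$.

(i) $\bE\|\Xi\|_\infty\le C\sqrt N(\bE\zeta^4)^{1/4}$.

(ii) For $2\le m<\infty$, $\bE\|\Xi\|_m^m\le C_m\big(N^{1+m/2}(\bE\zeta^2)^{m/2}+N^2\bE|\zeta|^m\big)$.

(iii) The set of $N\times N$ matrices of rank at most $k$ and Frobenius norm one contains a $1/4$-net for $\|\cdot\|_2$ with at most $36^{(2N+1)k}$ elements.
\end{lemma}

\section{Sums of independent vectors in Banach spaces}\label{app:B}

Let $V_i$ be independent integrable random elements of a separable Banach space, let $S=\sum_{i\le n}V_i$, and let $\epsilon_i$ be independent uniform signs. Statements (B1)--(B5) are standard; see \cite[Chapters 4, 6 and 7]{LT}. Statement (B6) is a case of \cite[Theorem 4]{EL}.

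\begin{itemize}
\item[(B1)] \emph{Strong law.} If the $V_i$ are identically distributed, then $S/n\to\bE V_1$ almost surely.

\item[(B2)] \emph{Symmetrization and multipliers.} Let the $V_i$ be centered. Then $\bE\|S\|$ and $\bE\|\sum\epsilon_iV_i\|$ are within a factor $2$ of each other, and $\bE\|\sum c_iV_i\|\le\bE\|S\|$ for constants $c_i\in[0,1]$. If the $V_i$ are symmetric, $c_i$ may be a function of $\|V_i\|$.

\item[(B3)] \emph{Yurinskii's decomposition.} $\|S\|-\bE\|S\|$ is a sum of martingale differences, the $i$-th of which is bounded by $\|V_i\|+\bE\|V_i\|$ in absolute value. Hence $\mathrm{Var}\|S\|\le4\sum\bE\|V_i\|^2$. If $\|V_i\|\le\theta$ for all $i$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
\[
\bE\exp\Big(\frac{\|S\|-\bE\|S\|}{2\theta}\Big)\le\exp\Big(\theta^{-2}\sum_i\bE\|V_i\|^2\Big).
\]

\item[(B4)] \emph{Symmetrization and contraction.} Let $\xi_i$ be independent integrable real variables, let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $Q$ range over a finite subset of $\bR^n$. Then
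\[
\bE\max_Q\sum_i\psi(Q_i\xi_i)\le\max_Q\sum_i\bE\psi(Q_i\xi_i)+4\,\bE\max_Q\Big|\sum_i\epsilon_iQ_i\xi_i\Big|.
\]

\item[(B5)] \emph{Hoffmann-J\o rgensen inequality.} There are absolute constants $C,c_0>0$ such that, if the $V_i$ are centered and $\bP(\|S\|>r)\le c_0$, then $\bE\|S\|^2\le C(r^2+\bE\max_i\|V_i\|^2)$.

\item[(B6)] \emph{Fuk--Nagaev inequality.} Let the $V_i$ be centered, and let $\Lambda$ be the supremum of $\bE f(S)^2$ over the unit ball of the dual space. For $r>0$ and an absolute constant $C$,
\[
\bP\big(\|S\|\ge2\bE\|S\|+r\big)\le e^{-r^2/(3\Lambda)}+Cr^{-5}\sum_i\bE\|V_i\|^5 .
\]
\end{itemize}

\begin{thebibliography}{99}

\bibitem{deA} A. de Acosta. Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. \emph{Ann. Probab.} 9 (1981).

\bibitem{BMP} Z. D. Bai, B. Q. Miao and G. M. Pan. On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35 (2007).

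\bibitem{BP} Z. D. Bai and G. M. Pan. Limiting behavior of eigenvectors of large Wigner matrices. \emph{J. Stat. Phys.} 146 (2012).

\bibitem{BS} Z. D. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.

\bibitem{BY88} Z. D. Bai and Y. Q. Yin. Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. \emph{Ann. Probab.} 16 (1988).

\bibitem{BY93} Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} 21 (1993).

\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{CP} E. J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57 (2011).

\bibitem{Chan} T. Chan. The Wigner semi-circle law and eigenvalues of matrix-valued diffusions. \emph{Probab. Theory Related Fields} 93 (1992).

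\bibitem{Chatterjee} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34 (2006).

\bibitem{Chin} C. W. Chin. Necessary and sufficient conditions for convergence to the semicircle distribution. arXiv:2105.09519.

\bibitem{Dyson} F. J. Dyson. A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.} 3 (1962).

\bibitem{EL} U. Einmahl and D. Li. Characterization of LIL behavior in Banach space. \emph{Trans. Amer. Math. Soc.} 360 (2008). Numbering as in arXiv:math/0608687.

\bibitem{FM} G. Franguridi and H. R. Moon. A uniform bound on the operator norm of sub-Gaussian random matrices and its applications. arXiv:1905.01096.

\bibitem{FKS} J. Friedman, J. Kahn and E. Szemer\'edi. On the second eigenvalue of random regular graphs. \emph{Proc. 21st ACM Symposium on Theory of Computing}, 1989.

\bibitem{GL} A. Guntuboyina and H. Leeb. Concentration of the spectral measure of large Wishart matrices with dependent entries. \emph{Electron. Commun. Probab.} 14 (2009).

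\bibitem{JPP} A. Jaramillo, J. C. Pardo and J. L. P\'erez. Convergence of the empirical spectral distribution of Gaussian matrix-valued processes. \emph{Electron. J. Probab.} 24 (2019).

\bibitem{Latala} R. Lata\l a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133 (2005).

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LP} F. Lust-Piquard. In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$. \emph{C. R. Acad. Sci. Paris} 303 (1986).

\bibitem{PPP16} J. C. Pardo, J. L. P\'erez and V. P\'erez-Abreu. A random matrix approximation for the non-commutative fractional Brownian motion. \emph{J. Theoret. Probab.} 29 (2016).

\bibitem{PPP17} J. C. Pardo, J. L. P\'erez and V. P\'erez-Abreu. On the non-commutative fractional Wishart process. \emph{J. Funct. Anal.} 272 (2017).

\bibitem{RS} L. C. G. Rogers and Z. Shi. Interacting Brownian particles and the Wigner law. \emph{Probab. Theory Related Fields} 95 (1993).

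\bibitem{SXY} J. Song, Y. Xiao and W. Yuan. On eigenvalues of the Brownian sheet matrix. arXiv:2103.07378.

\bibitem{SYY} J. Song, J. Yao and W. Yuan. Eigenvalue distributions of high-dimensional matrix processes driven by fractional Brownian motion. arXiv:2001.09552.

\bibitem{survey} J. Song, J. Yao and W. Yuan. Recent advances on eigenvalues of matrix-valued stochastic processes. arXiv:2109.12262.

\end{thebibliography}
\end{document}
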